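# The Rate–Memory Trade-off in Accelerated Consensus of Second-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the best convergence rate $\gamma_M(\kappa)$ that $M$ taps of velocity memory can guarantee for second-order multi-agent systems (MASs) on networks with Laplacian eigenratio $\kappa=\lambda_N/\lambda_2$. Dai, Yi and Chai found this rate for $M=1$. For every $M\ge1$, explicit control parameters with a rate $\varrho_M(\kappa)$ are derived, and it is proved that $\varrho_M(\kappa-18)\le\gamma_M(\kappa)\le\varrho_M(\kappa)$ whenever $\kappa>19$. This determines the optimal convergence exponent with relative error $O(1/\kappa)$, uniformly in $M$. Moreover, two taps are proved to be strictly faster than one for every $\kappa>1$, and the long-memory limit is obtained together with the geometric rate at which it is approached.

**Index Terms**—Multi-agent systems, second-order consensus, memory depth, convergence rate, lower bound.

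## I. Introduction

Consensus protocols let agents agree on a common motion by using relative measurements of their neighbors. Vehicles are commonly modeled as double integrators, so the speed of second-order consensus governs how quickly a formation settles. Without memory, the optimal discrete-time rate is $\sqrt{(\kappa-1)/(\kappa+1)}$ [2], [3].

For first-order MASs, the worst-case value of memory is well understood. Sarlette [4] and Yi et al. [5] showed that one tap is optimal when only the extreme eigenvalues are known. Dai et al. [6] showed that storing the neighbors' past states does not change this. More recently, Wang et al. [7] studied the effect of memory depth on $H_2$ performance.

For second-order MASs, Dai, Yi and Chai [1] proposed a protocol in which each agent stores its own last $M$ velocities. Their main theorem gives the optimal one-tap rate
$$r_1^*=\sqrt{1-\frac{2}{\sqrt{2\kappa-1}+1}}.\tag{1}$$
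For $M\ge2$ they tuned the parameters numerically and observed small further gains.

A related limit is known in online optimization. Wu et al. [8], [9] identified
$$\gamma_\infty=\sqrt{\frac{\sqrt\kappa-1}{\sqrt\kappa+1}}\tag{2}$$
as the optimal worst-case rate, on quadratic costs, of linear gradient algorithms with two integrators. Van Scoy and Bianchin [10] gave a corresponding bound for minimal-order algorithms with general internal models. The algorithms attaining (2) filter past gradients, which here would mean storing past relative measurements. They lie outside the protocol of [1], and (2) does not describe the dependence on $M$.

In this paper, we treat the protocol of [1] for all $M$. The contributions are as follows.

(i) Explicit $M$-tap parameters are derived, with a lower bound that matches their rate up to an additive constant in $\kappa$. In particular, uniformly in $M\ge1$,
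$$\ln\frac1{\gamma_M(\kappa)}=\frac{\cos\psi_0}{\sqrt\kappa}\bigl(1+O(\kappa^{-1})\bigr),\quad\text{where}\quad 4\psi_0+\frac{M-1}{\sqrt\kappa}\sin\psi_0=\pi,\quad 0<\psi_0\le\frac\pi4.\tag{3}$$

(ii) Two taps are proved to beat (1) on every connected network with $\kappa>1$.

(iii) It is proved that $\gamma_M(\kappa)$ tends to (2) without reaching it, and that $(\gamma_M-\gamma_\infty)^{1/M}\to\sqrt{1-1/\kappa}$.

The upper bounds hold on every network. The lower bounds concern the worst network with a given eigenratio.

Section II formulates the problem, and Section III converts it into a problem on real-rooted polynomials. Section IV proves the main results. Section V treats formation control, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

This section fixes the notation and defines the rate to be optimized.

### A. Preliminaries

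Let $\mathcal G$ be a connected undirected network with weights $a_{ij}\ge0$ and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Write $\alpha=\lambda_2$, $\beta=\lambda_N$ and $\kappa=\beta/\alpha$, and assume $\kappa>1$. For $0<r<1$, denote
$$J(\zeta)=\frac{\zeta+\zeta^{-1}}2,\qquad s=J(r),\qquad \nu=\frac{1-r}{1+r}=\sqrt{\frac{s-1}{s+1}}.$$
We use the following classical form of the Hermite–Biehler theorem.

**Lemma 1.** Let $P$ be a real polynomial of degree at most $n$ with no zero in $|\zeta|\le1$, and let $\eta=\pm1$. Then $P(\zeta)+\eta\zeta^nP(1/\zeta)$ has $n$ simple zeros, all on the unit circle.

*Proof.* The quotient $\zeta^nP(1/\zeta)/P(\zeta)$ is a Blaschke product of degree $n$. It therefore takes the value $-\eta$ at $n$ distinct points of the circle. ∎

### B. Problem Formulation

The agents obey $x_i(k+1)=x_i(k)+\tau v_i(k)$ and $v_i(k+1)=v_i(k)+\tau u_i(k)$. The protocol of [1] is
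$$u_i(k)=\sum_j a_{ij}\bigl[\varepsilon_1(x_j(k)-x_i(k))+\varepsilon_2(v_j(k)-v_i(k))\bigr]+\sum_{m=0}^M\theta_mv_i(k-m),\tag{4}$$
with $v_i(-M)=\dots=v_i(0)$. Consensus requires $\sum_m\theta_m=0$ [1, Lemma 3], which we impose throughout.

Let $\rho(\lambda)$ be the largest modulus of a root of
$$d(z,\lambda)=z^M\Bigl[(z-1)\Bigl(z-1+\tau\varepsilon_2\lambda-\tau\sum_{m=0}^M\theta_mz^{-m}\Bigr)+\tau^2\varepsilon_1\lambda\Bigr].$$
By [1, Theorem 1], the convergence rate is $\max_{i\ge2}\rho(\lambda_i)$. Let $r_M^*(\mathcal G)$ be its infimum over the control parameters.

**Definition 1.** The optimal guaranteed rate is
$$\gamma_M(\kappa)=\sup\{r_M^*(\mathcal G):\lambda_N/\lambda_2=\kappa\},$$
where $\mathcal G$ ranges over connected weighted networks of all sizes.

Thus $\gamma_M$ is the best bound on $r_M^*$ in terms of the eigenratio. It is nonincreasing in $M$, and [1, Theorem 2] gives $\gamma_1=r_1^*$. From now on $M\ge1$.

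## III. Consensus Analysis

In this section, we reduce the problem to an interval of eigenvalues and derive necessary conditions for a rate $r$.

**Lemma 2.** We have $\gamma_M(\kappa)=\min\max_{\lambda\in[\alpha,\beta]}\rho(\lambda)$, where the minimum is over the control parameters.

*Proof.* The parameters with $\rho(\alpha),\rho(\beta)\le r$ form a compact set, because they are affine functions of the bounded coefficients of $d(z,\alpha)$ and $d(z,\beta)$. Hence the minimum $\gamma$ exists. By scaling it depends only on $M$ and $\kappa$, and clearly $\gamma_M\le\gamma$.

Let $r<\gamma$. By compactness, there are finitely many points $\alpha=\mu_2<\dots<\mu_N=\beta$ such that no parameters satisfy $\rho(\mu_k)\le r$ for all $k$.

Let $\Pi_m$ be the Laplacian of the complete graph on the first $m$ agents with weights $1/m$. These matrices are nested orthogonal projections of rank $m-1$. With $\mu_1=0$, the Laplacian $\sum_{k=2}^N(\mu_k-\mu_{k-1})\Pi_{N-k+2}$ therefore has eigenvalues $\mu_1,\dots,\mu_N$. Its network satisfies $r_M^*\ge r$. ∎

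Fix $r\in(0,1)$ and put $w=\zeta/r$. Then $w^{M+2}d(1/w,\lambda)=D_\lambda(\zeta):=D(\zeta)+\lambda E(\zeta)$, where
$$D=(1-w)\Bigl(1-w-\tau\sum_{m=0}^M\theta_mw^{m+1}\Bigr),\qquad E=w\bigl[\tau\varepsilon_2(1-w)+\tau^2\varepsilon_1w\bigr].\tag{5}$$
The control parameters correspond bijectively to the pairs of real polynomials with
$$\deg D\le M+2,\quad D(0)=1,\quad D(r)=D'(r)=0,\quad \deg E\le2,\quad E(0)=0.\tag{6}$$
Moreover, $\rho(\lambda)\le r$ if and only if $D_\lambda$ has no zero in $|\zeta|<1$.

The memory depth enters through the Blaschke product
$$B(\zeta)=\zeta^{M-1}\Bigl(\frac{\zeta-r}{1-r\zeta}\Bigr)^2,\qquad B(e^{i\omega})=e^{i\varphi(\omega)},\qquad \varphi(\omega)=(M-1)\omega+4\arctan\frac{\tan(\omega/2)}{\nu}.$$
On $[0,\pi]$ the phase $\varphi$ increases from $0$ to $(M+1)\pi$. It is concave, since $\varphi'(\omega)=M-1+2(1-r^2)/(1-2r\cos\omega+r^2)$.

Define $\omega_j\in(0,\pi]$ by $\varphi(\omega_j)=(2j-1)\pi$, and let $t_j=\cos\omega_j$. With $y=J(\zeta)$, denote
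$$F(y)=\prod_{\omega_j<\pi}(y-t_j),\qquad U(y)=\frac{(1+\zeta)(1-B(\zeta))}{(1-\zeta)(1+B(\zeta))}.$$
The last expression is invariant under $\zeta\mapsto1/\zeta$, so $U$ is a rational function of $y$.

In the rest of this section, let $\gamma_M(\kappa)<r<1$. By Lemma 2, we can fix a pair (6) such that $D_\lambda$ has no zero in $|\zeta|\le1$ for any $\lambda\in[\alpha,\beta]$. Write $E=\zeta[a_1(1-\zeta)+a_2(1+\zeta)]$. Since $D(r)=0$, we have $E\neq0$.

**Lemma 3.** For each $\eta=\pm1$ there are monic real polynomials $A_\lambda=A_0+\lambda R$ whose roots are simple and lie in $(-1,1)$ for all $\lambda\in[\alpha,\beta]$. They have the following properties.

(i) If $\eta=-1$, then $R=cF\,(a_1+a_2U)$ with a constant $c>0$. If $\eta=1$ and $y>1$, then $R(y)$ has the sign of $a_2+a_1\frac{y-1}{y+1}U(y)$.

(ii) The function $G=A_\beta/A_\alpha$ satisfies
$$\ln G(y)=\int_{-1}^1\frac{\xi(\sigma)}{y-\sigma}\,d\sigma\quad(y>1),\qquad G(s)=\kappa,\qquad \int_{-1}^1\frac{\xi(\sigma)}{(s-\sigma)^2}\,d\sigma=0.\tag{7}$$
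Here $|\xi|\le1$ almost everywhere, and $\xi\ge0$ to the right of the largest root of $A_\beta$.

*Proof.* Define
$$W_\lambda=(1-r\zeta)^2D_\lambda(\zeta)+\eta(\zeta-r)^2\zeta^{M+2}D_\lambda(1/\zeta).$$
For $\lambda\in[\alpha,\beta]$, Lemma 1 with $P=(1-r\zeta)^2D_\lambda$ shows that $W_\lambda$ has $M+4$ simple zeros on the circle. The coefficient of $\lambda$ in $W_\lambda$ is
$$\zeta(1-r\zeta)^2\bigl[a_1(1-\zeta)(1-\eta B)+a_2(1+\zeta)(1+\eta B)\bigr].\tag{8}$$
Hence $W_\lambda(0)$ does not depend on $\lambda$. It is positive, because the coefficient of $\zeta^{M+2}$ in $D_\alpha$ has modulus less than one.

Let $Z$ be the product of those factors $1\mp\zeta$ for which $\eta(\pm1)^M=-1$. For every real $\lambda$, the quotient $W_\lambda/Z$ is a reciprocal polynomial of a fixed even degree $2m$. We can therefore define the monic polynomial $A_\lambda$ by
$$W_\lambda(\zeta)=W_0(0)\,Z(\zeta)\,(2\zeta)^mA_\lambda(J(\zeta)).$$
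The claim on the roots follows.

For $\eta=-1$, (8) equals $\zeta(1-\zeta)(1-r\zeta)^2(1+B)(a_1+a_2U)$. The polynomial $(1-r\zeta)^2(1+B)$ is positive at $0$, and its zeros are the points $e^{\pm i\omega_j}$, all simple. For $\eta=1$, (8) equals $\zeta(1+\zeta)(1-r\zeta)^2(1+B)\bigl(a_2+a_1\frac{y-1}{y+1}U\bigr)$. This proves (i).

Let $\xi(\sigma)$ be the number of roots of $A_\alpha$ above $\sigma$ minus the number of roots of $A_\beta$ above $\sigma$. Integration gives the first formula in (7), and the sign property is immediate. If $A_\alpha(\sigma)A_\beta(\sigma)\ne0$, then $A_\lambda(\sigma)$ vanishes for at most one $\lambda$. Since the roots are simple and continuous in $\lambda$, we get $|\xi(\sigma)|\le1$.

Finally, $(\zeta-r)^2$ divides $W_0$, so $A_0(s)=A_0'(s)=0$. Thus $G(s)=\kappa$ and $G'(s)=0$. ∎

Formula (7) is an exponential representation of Markov–Krein type [11]. It yields two estimates.

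**Lemma 4.** Let $\Delta=(s-1)/\kappa$. For either $\eta$, the following hold.

(i) If $b\in(-1,1]$ and $A_\beta$ has no root above $b$, then $\kappa\le\dfrac{(2s+1-b)^2}{4(s+1)(s-b)}$.

(ii) We have $G(y)\ge(y-1)/\Delta$ on $(1,s]$. In particular, $R>0$ on $(1+\Delta,s]$.

*Proof.* Choose $c\in(-1,b)$ with $\frac2{s-c}=\frac1{s+1}+\frac1{s-b}$. Since $\xi\ge0$ on $(b,1)$, (7) gives
$$\ln\kappa=\int_{-1}^1\xi(\sigma)\frac{c-\sigma}{(s-\sigma)^2}\,d\sigma\le\int_{-1}^b\frac{|c-\sigma|}{(s-\sigma)^2}\,d\sigma=\ln\frac{(s+1)(s-b)}{(s-c)^2}.\tag{9}$$
This is (i). For (ii), note that
$$\ln\frac{\kappa}{G(y)}\le\int_{-\infty}^1\Bigl(\frac1{y-\sigma}-\frac1{s-\sigma}\Bigr)d\sigma=\ln\frac{s-1}{y-1},$$
and that $G-1=(\beta-\alpha)R/A_\alpha$. ∎

## IV. Accelerated Consensus

In this section, we first construct the $M$-tap parameters and prove the matching lower bound. We then treat two-tap memory and long memory at a fixed eigenratio.

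### A. Explicit Control Parameters with $M$-tap Memory

Let $X=X(\kappa)=2\kappa+2\sqrt{\kappa^2-\kappa}$, so that $X^2=4\kappa(X-1)$ and $2<X<4\kappa$. For $r\in(0,1)$, denote
$$t=s-\frac{s+1}X,\qquad y_0=2t-s,\qquad g(y)=\frac{\alpha(s-y)^2}{4(s-t)(t-y)}.$$
Then $-1<y_0<t$, $g(y_0)=\alpha$ and $g(-1)=\beta$. For $p\in(r,1]$, denote
$$\Psi(\zeta)=B(\zeta)\frac{1-p\zeta}{\zeta-p},\qquad h(\zeta)=(1-\Psi(\zeta))\frac{1+\zeta}{1-\zeta}.$$

The next lemma controls the imaginary part of the inverse loop gain by a nonnegative kernel. This idea is familiar from extremal polynomials for slit domains [12] and from delayed feedback control [13].

**Lemma 5.** Suppose that $y_0<1$ and that some $\zeta_*\ne\pm1$ satisfies
$$J(\zeta_*)=t,\qquad \Psi(\zeta_*)=1,\qquad L:=\frac{\zeta_*\Psi'(\zeta_*)}{1-t}>0.$$
Define
$$f(\zeta)=g(y)\Bigl[1-\frac{(y-y_0)\,h(\zeta)}{L(s-t)(t-y)}\Bigr],\qquad y=J(\zeta),\qquad c_0=-\lim_{\zeta\to0}\zeta f(\zeta).\tag{10}$$
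If $p=1$ or $f(1)\ge\beta$, then $c_0\neq0$, and the pair $E=\zeta(p-\zeta)/c_0$, $D=-fE$ satisfies (6) and gives $\rho(\lambda)\le r$ on $[\alpha,\beta]$.

*Proof.* We first locate the poles of the real rational function $f$.

By l'Hôpital's rule, $h/(t-y)$ takes the value $L$ at $\zeta_*$. Since $h(1/\zeta)=h(\zeta)/\Psi(\zeta)$, it takes the same value at $1/\zeta_*$. As $t-y_0=s-t$, the bracket in (10) vanishes at both points and cancels the poles of $g$. The double pole of $h$ at $1/r$ is canceled by $(s-y)^2$.

If $p<1$, then $\Psi(1)=1$ and $h$ is regular at $1$. If $p=1$, then $\Psi=-B$ and $f$ has a simple pole at $1$ with nonzero residue.

Thus $f$ has at most simple poles at $0$ and $p$, and no other finite pole. It is $O(\zeta^M)$ at infinity and vanishes to second order at $r$. Hence $N_\lambda=\zeta(p-\zeta)(\lambda-f)$ is a real polynomial of degree at most $M+2$.

For $\zeta=e^{i\omega}$ with $0<\omega<\pi$, we have
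$$\operatorname{Im}f=\frac{\alpha(s-y)^2(y_0-y)}{4L(s-t)^2(t-y)^2}\,(1-\operatorname{Re}\Psi)\cot\frac\omega2 .$$
So $f$ lies in the closed lower half-plane for $y>y_0$ and in the closed upper half-plane for $y<y_0$. It equals $\alpha$ at $y=y_0$ and $\beta$ at $\omega=\pi$. It takes only finitely many real values on the circle.

Let $\lambda\in(\alpha,\beta)$ differ from these values. Then $N_\lambda$ has no zero on the circle. Let $\omega$ run from $0$ to $\pi$.

- If $p<1$, then $\arg(f-\lambda)$ passes from $0$ through $-\pi$ to $-2\pi$, while $\arg\zeta(p-\zeta)$ increases by $2\pi$.
- If $p=1$, then $\arg(f-\lambda)$ passes from $-\pi/2$ through $-\pi$ to $-2\pi$, while $\arg\zeta(1-\zeta)$ increases by $3\pi/2$.

By conjugate symmetry and the argument principle, $N_\lambda$ has no zero in the disk. In particular $pc_0=N_\lambda(0)\ne0$, so (6) holds and $\rho(\lambda)\le r$. Continuity extends this bound to all of $[\alpha,\beta]$. ∎

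Let $\psi\in(0,\pi/4]$ and $\chi\in(0,\psi)$ be the unique solution of
$$4\psi+2(M-1)\chi=\pi,\qquad \sin\psi=\sqrt X\,\sin\chi,$$
and define
$$\varrho_M(\kappa)=\frac{\sin(\psi-\chi)}{\sin(\psi+\chi)}.\tag{11}$$

**Theorem 1.** Let $r=\varrho_M(\kappa)$, $p=1$ and $L=\varphi'(2\chi)/(1-t)$, and let $f$ be given by (10). On every connected network with $\lambda_2=\alpha$ and $\lambda_N=\beta$, protocol (4) has convergence rate at most $\varrho_M(\kappa)$ with the control parameters
$$\varepsilon_1=\frac{r(1-r)}{\tau^2c_0},\qquad \varepsilon_2=\frac r{\tau c_0},\qquad \tau\sum_{m=0}^M\theta_mw^{m+1}=1-w+\frac{rw(1-rw)f(rw)}{c_0(1-w)},\tag{12}$$
where $c_0=\frac{\alpha}{8(s-t)}\bigl(1+\frac{1+B(0)}{L(s-t)}\bigr)$.

*Proof.* By (11), $\nu=\tan\chi/\tan\psi$. Hence $\varphi(2\chi)=\pi$, that is, $\omega_1=2\chi$. Moreover,
$$\frac{s-t_1}{s+1}=\nu^2\cos^2\chi+\sin^2\chi=\frac{\sin^2\chi}{\sin^2\psi}=\frac1X,\tag{13}$$
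so $t=t_1<1$. Since $\Psi=-B$, Lemma 5 applies with $\zeta_*=e^{i\omega_1}$. The value of $c_0$ follows from (10), and (5) gives (12). ∎

### B. Lower Bound on the Convergence Rate

Let $\bar y=2-t_1$. The following estimates hold for all $r\in(0,1)$ and $M\ge1$.

**Lemma 6.**

(i) On $(t_1,\infty)$, $U$ is positive and nonincreasing, and $(y-t_1)U(y)$ is nondecreasing.

(ii) We have $\bar y\le s$ and $(1-t_1)U(1)^2\le8$.

(iii) For $b>t_1$, we have $\dfrac{F(b)}{F(\bar y)}\ge\dfrac{b-t_1}{12(1-t_1)}$.

*Proof.* The real rational function $(1-B)/(1+B)$ has positive real part in the disk. It is imaginary on the circle, apart from its poles $e^{\pm i\omega_j}$. Pairing conjugate terms in its Herglotz representation gives
$$U(y)=\sum_jc_j\frac{y+1}{y-t_j},\qquad c_j>0.$$
Since $-1\le t_j\le t_1$, (i) follows term by term.

Put $\vartheta=\arctan(\tan(\omega_1/2)/\nu)$. Then $(M-1)\omega_1+4\vartheta=\pi$, so $\vartheta\le\pi/4$. Hence
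$$1-t_1\le2\tan^2(\omega_1/2)\le2\nu^2\le s-1.$$
Also $U(1)=\varphi'(0)=M-1+2/\nu$, so $\omega_1U(1)\le\pi-4\vartheta+4\tan\vartheta\le4$. Together with $1-t_1\le\omega_1^2/2$, this proves (ii).

Let $j\ge2$ and $k=2j-1$. Concavity of $\varphi$ gives $\omega_j\ge k\omega_1$. Thus
$$t_1-t_j\ge\frac{2\omega_j^2}{\pi^2}-\frac{\omega_1^2}2\ge\frac{k^2\omega_1^2}7\ge\frac{k^2}7(\bar y-t_1).$$
It follows that
$$\frac{F(b)}{F(\bar y)}\ge\frac{b-t_1}{2(1-t_1)}\prod_{k=3,5,\dots}\Bigl(1+\frac7{k^2}\Bigr)^{-1}.$$
The product is at least $\exp(-7(\pi^2/8-1))>1/6$. ∎

**Theorem 2.** For every $M\ge1$ and $\kappa>19$,
$$\varrho_M(\kappa-18)\le\gamma_M(\kappa)\le\varrho_M(\kappa).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\gamma_M(\kappa)<r<1$. Take $A_\lambda,R,G$ from Lemma 3 with $\eta=-1$, and let $b$ be the largest root of $A_\beta$. We claim that
$$b<t_1+17\Delta.\tag{14}$$

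Suppose not. Then $\bar y-1=1-t_1>17\Delta$, and $R(\bar y)>0$ by Lemmas 4(ii) and 6(ii).

Every root $z$ of $A_\alpha$ satisfies $|b-z|\le\bar y-z$. This is clear if $z\le b$, and otherwise $z-b<1-t_1<\bar y-z$. Since $A_\beta(b)=0$,
$$(\beta-\alpha)|R(b)|=|A_\alpha(b)|\le A_\alpha(\bar y)=\frac{(\beta-\alpha)R(\bar y)}{G(\bar y)-1}.$$
Lemma 4(ii) now gives
$$\frac{R(b)}{R(\bar y)}\le\frac{\Delta}{1-t_1-\Delta}.\tag{15}$$

To bound the same ratio from below, we show that
$$(b-t_1)\,\frac{a_1+a_2U(b)}{a_1+a_2U(\bar y)}\ge13\Delta.\tag{16}$$
The denominator is positive because $R(\bar y)>0$. If $a_2\ge0$, the fraction is at least one by Lemma 6(i), and (16) holds.

If $a_2<0$, apply Lemmas 3(i) and 4(ii) to the same pair $(D,E)$ with $\eta=1$, and let $y\downarrow1+\Delta$. This gives $a_1>0$ and
$$-a_2\le a_1\frac{\Delta}{2+\Delta}U(1+\Delta)\le\frac{a_1\Delta\,U(1)}2.$$
By Lemma 6(i) and (ii),
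$$(b-t_1)(a_1+a_2U(b))\ge a_1\Bigl[b-t_1-\frac\Delta2(1-t_1)U(1)^2\Bigr]\ge13a_1\Delta.$$
The denominator in (16) is at most $a_1$ in this case, so (16) holds again.

Lemma 3(i), Lemma 6(iii) and (16) yield
$$\frac{R(b)}{R(\bar y)}\ge\frac{13\Delta}{12(1-t_1)}.$$
Comparison with (15) gives $1-t_1\le13\Delta$, a contradiction. This proves (14).

Now apply Lemma 4(i) to $b'=\max\{b,t_1\}$. By (14) and $\kappa\Delta=s-1\le s-t_1$,
$$(\kappa-17)(s-t_1)\le\kappa(s-b')\le\frac{(2s+1-t_1)^2}{4(s+1)}.$$
Write $Y(r)=(s+1)/(s-t_1)>1$. The last inequality reads $4(\kappa-17)\le Y+2+1/Y$. Hence
$$Y(r)>4(\kappa-18)>X(\kappa-18).$$

As $r$ increases, both $\nu$ and $\omega_1$ decrease. Since $1/Y=1-(1-\nu^2)\cos^2(\omega_1/2)$, the function $Y$ is strictly increasing. By (13), $Y(\varrho_M(\kappa-18))=X(\kappa-18)$. Thus $r>\varrho_M(\kappa-18)$, and letting $r\downarrow\gamma_M(\kappa)$ finishes the proof. ∎

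**Corollary 1.** Formula (3) holds as $\kappa\to\infty$, uniformly in $M\ge1$.

*Proof.* For both bounds in Theorem 2, $X=4\kappa(1+O(\kappa^{-1}))$. Hence $2\chi=\kappa^{-1/2}\sin\psi\,(1+O(\kappa^{-1}))$. Since $2(M-1)\chi\le\pi$,
$$4\psi+\frac{M-1}{\sqrt\kappa}\sin\psi=\pi+O(\kappa^{-1}).$$
The left side has derivative at least $4$ in $\psi$, so $\psi=\psi_0+O(\kappa^{-1})$. Finally, (11) gives $\ln(1/\varrho_M)=2\operatorname{artanh}\bigl(\cos\psi/\sqrt{X-\sin^2\psi}\bigr)$, and (3) follows. ∎

**Remark 1.** The speed-up over the optimal one-tap protocol is
$$\frac{\ln\gamma_M}{\ln r_1^*}=\sqrt2\cos\psi_0+O(\kappa^{-1}).$$
It tends to $1$ if $M=o(\sqrt\kappa)$ and to $\sqrt2$ if $M/\sqrt\kappa\to\infty$. For fixed $\psi\in(0,\pi/4)$, the least number of taps that guarantees the speed-up $\sqrt2\cos\psi$ is
$$\frac{\pi-4\psi}{\sin\psi}\sqrt\kappa+O(1).$$
This is consistent with the small gains observed for $M=2,3$ in [1]. It contrasts with first-order MASs, where taps beyond the first give no worst-case gain [4], [5].

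### C. Two-tap Memory and Long Memory

The rate $\varrho_M$ is not exactly optimal in general, and for small $\kappa$ it need not beat (1). The next two results hold for every $\kappa>1$.

**Theorem 3.** We have $\gamma_2(\kappa)<r_1^*$. Hence $r_M^*(\mathcal G)<r_1^*$ for every $M\ge2$ and every connected network with $\kappa>1$.

*Proof.* Let $r=r_1^*$, so that $\kappa=(1+r^4)/(1-r^2)^2$. The one-tap parameters of [1] are
$$\tau^2\beta\varepsilon_1=1-r^4,\qquad\tau\beta\varepsilon_2=r^4+r^2+2,\qquad\tau\theta_0=-\tau\theta_1=r^4.$$
Substitution in (5) gives $\deg E=2$ and the coprime polynomials
$$D_\beta=(1-\zeta^2)(1+r\zeta),\qquad D_\alpha=(1-2c\zeta+\zeta^2)(1-r\zeta),\qquad c=\frac{r+r^3}{1+r^4}\in(0,1).$$

In the closed disk, $(1-\zeta^2)/(1-2c\zeta+\zeta^2)$ has nonnegative real part where it is finite, and $(1+r\zeta)/(1-r\zeta)$ has positive real part. So $D_\beta/D_\alpha$ is never negative there. Consequently $D_\lambda(\zeta)=0$ has exactly four solutions $(\zeta_k,\mu_k)$ with $|\zeta|\le1$ and $\lambda\in[\alpha,\beta]$. They are the simple zeros of $D_\alpha$ and $D_\beta$ on the circle.

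Consider the perturbations
$$\tilde D=\zeta(\zeta-r)^2(b_1+b_2\zeta),\qquad\tilde E=\zeta(b_3+b_4\zeta),$$
which preserve (6) with $M=2$. We claim that the linear map sending $(b_1,\dots,b_4)\in\mathbb R^4$ to the four values $(\tilde D+\mu_k\tilde E)(\zeta_k)$ is injective.

If all four values vanish, then $\tilde DE-D\tilde E$ vanishes at each $\zeta_k$, at $0$, and doubly at $r$. Its degree is at most six, so it is zero. Since $D$ and $E$ are coprime and $\deg E=2$, the pair $(\tilde D,\tilde E)$ is a constant multiple of $(D,E)$. The constant is zero because $\tilde D(0)=0$. This proves the claim.

The conjugate-symmetric values form a real space of dimension four. We may therefore prescribe $(\tilde D+\mu_k\tilde E)(\zeta_k)=-\zeta_kD_{\mu_k}'(\zeta_k)$.

Let $\zeta_k(\lambda,\delta)$ be the zero of $D_\lambda+\delta(\tilde D+\lambda\tilde E)$ near $\zeta_k$. Then $\partial_\delta|\zeta_k(\lambda,\delta)|>0$ near $(\mu_k,0)$, and $|\zeta_k(\lambda,0)|\ge1$ for nearby $\lambda\in[\alpha,\beta]$. By compactness, for small $\delta>0$ no zero remains in the closed disk for any $\lambda\in[\alpha,\beta]$. Hence $\gamma_2<r$. ∎

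**Theorem 4.** Let $q=\sqrt{1-1/\kappa}$. There are constants $C_1,C_2>0$, depending only on $\kappa$, such that for all $M\ge1$,
$$C_1q^M\le\gamma_M(\kappa)-\gamma_\infty\le C_2Mq^M.$$

*Proof.* Note that $J(\gamma_\infty)=1/q$ and $\gamma_\infty<q$. Lemma 4(i) with $b=1$ gives $s\le1/q$ whenever $\gamma_M<r<1$. Thus $\gamma_M\ge\gamma_\infty$, in agreement with [8], [9]. Since $\gamma_M$ is nonincreasing, it suffices to treat large $M$. All implied constants below depend only on $\kappa$.

*Upper bound.* Let $r=\gamma_\infty+\delta$ with $\delta=C_2Mq^M$. At $r=\gamma_\infty$ we have $y_0=q$, $t=J(q)$ and $\nu^2=1/(X-1)$. For large $M$, therefore, $y_0<1<t$ and $t=J(\zeta_*)$ with $\zeta_*=q+O(\delta)$. Since $M\delta\to0$, we have $0<B(\zeta_*)=O(q^M)$. Choose
$$p=\frac{\zeta_*-B(\zeta_*)}{1-\zeta_*B(\zeta_*)}.$$
Then $\Psi(\zeta_*)=1$, $0<\zeta_*-p=O(q^M)$ and $p\in(r,1)$.

Logarithmic differentiation gives $\Psi'(\zeta_*)=-1/(\zeta_*-p)+O(M)$. Hence $L>0$ and $1/L=O(q^M)$. Also $h(1)=2\Psi'(1)=O(M)$, so $f(1)=g(1)(1+O(Mq^M))$. On the other hand,
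$$\frac{g(1)}\beta=1+\frac{(1-\nu^2)(1-(X-1)\nu^2)}{X\nu^2-1}\ge1+c'\delta$$
with $c'>0$ depending only on $\kappa$. If $C_2$ is large enough, then $f(1)\ge\beta$ for all large $M$, and Lemma 5 gives $\gamma_M\le r$.

*Lower bound.* Let $r>\gamma_M$ with $\delta:=r-\gamma_\infty\le2C_2Mq^M$. Fix a pair $(D,E)$ as in Section III, and take either $\eta$. Put $\xi_0(\sigma)=\operatorname{sgn}(1/s-\sigma)$. Computation (9) with $b=1$ and $c=1/s$ gives
$$\int_{-1}^1|\xi-\xi_0|\,\frac{|\sigma-1/s|}{(s-\sigma)^2}\,d\sigma=\ln\frac{s^2}{s^2-1}-\ln\kappa=O(\delta).$$
Both $\xi$ and $\xi_0$ are orthogonal to $(s-\sigma)^{-2}$. Hence
$$\ln G(y)-\ln\frac{y^2-1}{(y-1/s)^2}=\int_{-1}^1(\xi-\xi_0)\Bigl[\frac1{y-\sigma}-\frac{(s-1/s)^2}{(y-1/s)(s-\sigma)^2}\Bigr]d\sigma.$$
The bracket vanishes at $\sigma=1/s$. So the right side is $O(\delta)$, uniformly for $y$ near $J(q)$.

The second logarithm has a simple zero at $J(1/s)$. Therefore $G=1$, and so $R=0$, at a point $y_\eta=J(\zeta_\eta)$ with $\zeta_\eta=q+O(\delta)$. By Lemma 3(i),
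$$a_1+a_2U(y_{-1})=0,\qquad a_2+a_1\frac{y_1-1}{y_1+1}U(y_1)=0.$$
Since $(a_1,a_2)\neq0$, the determinant of this system vanishes. This means
$$\frac{(1-\zeta_1)(1+\zeta_{-1})}{(1+\zeta_1)(1-\zeta_{-1})}=\prod_{\eta=\pm1}\frac{1+B(\zeta_\eta)}{1-B(\zeta_\eta)}\ge1+B(\zeta_1).$$
The left side is $1+O(\delta)$. Since $M\delta\to0$ and $q>\gamma_\infty$, the value $B(\zeta_1)$ is at least a positive constant times $q^M$. Thus $\delta\ge C_1q^M$. Letting $r\downarrow\gamma_M$ proves the lower bound. ∎

**Remark 2.** An agent's own past velocities thus suffice to approach the unrestricted optimum (2), although no finite number of them attains it in the worst case. A particular network with few distinct eigenvalues may admit a rate below $\gamma_M$.

## V. Extension to Formation Control

This section transfers the results to a desired formation with constant offsets $x_1^{\rm d},\dots,x_N^{\rm d}$. Replace every $x_i$ in (4) by $x_i-x_i^{\rm d}$. The shifted positions and the velocities obey the same closed-loop equations as before, which gives the following.

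**Corollary 2.** With the parameters (12), the formation is reached with convergence rate at most $\varrho_M(\kappa)$. The optimal guaranteed formation rate is $\gamma_M(\kappa)$, and it satisfies Theorems 2–4.

## VI. Numerical Examples

This section evaluates the formulas in two examples.

### A. A three-tap design

For $M=3$, (11) reduces to $\varrho_3=(X-1)/(X+1+\sqrt{2X})$. Let $\kappa=81/17$, so that $X=18$. Then $\varrho_3=0.68$, whereas $r_1^*\approx0.6999$. Theorem 1 gives
$$D(\zeta)=\Bigl(1-\frac\zeta{0.68}\Bigr)^2\,\frac{451-160.52\zeta+30.44\zeta^2+17\zeta^3}{451}.$$
To five decimals, the control parameters are $\tau^2\beta\varepsilon_1=0.92025$, $\tau\beta\varepsilon_2=2.87578$ and
$$\tau(\theta_0,\theta_1,\theta_2,\theta_3)=(0.24203,\,-0.27324,\,0.01936,\,0.01185).$$

### B. Dependence on the memory depth

Table I lists the bounds of Theorem 2 for $\kappa=10^4$, rounded outward. The limiting value given by (2) is approximately $1.000$.

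**Table I.** Bounds on $\sqrt\kappa\,\ln(1/\gamma_M)$ for $\kappa=10^4$

| $M$ | 1 | 11 | 101 | 301 | 1001 |
|---|---|---|---|---|---|
| Guaranteed by (12) | 0.707 | 0.719 | 0.804 | 0.898 | 0.974 |
| Upper bound for all parameters | 0.708 | 0.720 | 0.805 | 0.899 | 0.976 |

## VII. Conclusion

Explicit control parameters have been derived for second-order consensus with any number of velocity taps. Their guaranteed rate has been proved optimal up to an additive constant in the eigenratio, which yields the rate–memory law (3). It has also been proved that two taps beat one whenever $\kappa>1$, and that long memory approaches the unrestricted optimum geometrically. The exact value of $\gamma_M(\kappa)$ for finite $\kappa$ and $M\ge2$ remains open.
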